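# Near-Minimax Joint Estimation of Sparse Random-Sign Images and Non-Rigid Motion from Partial Fourier Acquisitions in Polynomial Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—An object made of $k\le n/8^d$ point sources is imaged on $n$ voxels, in dimension $d=2$ or $3$, through $B$ segments of $L$ noisy Fourier samples. Each segment after the first has its own unknown bi-Lipschitz deformation and complex gain. Both have $s\ge2$ bounded derivatives, and the gain is bounded away from zero. We assume that the sources have independent random signs, and that their number and energy are spread evenly over at least $L$ cells. We consider non-adaptive designs whose root-mean-square frequency is at most of Nyquist order. At fixed SNR, we prove that the minimax distortion is**
$$\min\Big\{1,\ \frac{k}{BL}+\Big(\frac{n^{1/s}}{L}\Big)^{2s/(2s+d)}\Big\}$$
**up to a factor $O(\log^3 n)$. A polynomial-time decoder attains this rate with variable-density sampling. It needs no initial guess and also recovers every deformation and gain. For affine motions and gains, $O((k+B)\log^3n)$ samples in total suffice. If the sources then lie on the voxel grid, the distortion is within $O(\log^2n)$ of optimal at every higher SNR, up to an inverse-polynomial term.**

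## I. Introduction

A vector $\mathbf x\in\mathbb C^n$ with $k\ll n$ non-zero entries can be recovered from about $k$ measurements, up to logarithms, if the measurement operator is known. In magnetic resonance imaging (MRI) it often is not, because the scan is collected in segments and the subject moves between them. Akçakaya and Tarokh [1] described this by
$$\mathbf y=\mathbf A\big(\mathcal T(\mathbf x,\boldsymbol\theta)\big)+\mathbf n,\tag{1}$$
where $\mathcal T$ stacks $B$ transformed copies of $\mathbf x$. They took $\mathbf A$ Gaussian and fixed both $B$ and the dimension of $\boldsymbol\theta$. They showed that exhaustive search then works with $O(k\log(n/k))$ measurements, at the price of a distortion penalty. They left open the extension to partial Fourier matrices, necessary conditions, and computationally feasible decoding.

These questions matter most when there are many segments, each too short to be reconstructed alone. The image is then needed to find the motion, and the motion is needed to find the image. Practical methods alternate between the two, often from coarse to fine resolution, in video sensing [2], [3], MRI [4], [5] and cryo-electron microscopy [6].

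The guarantees known to us are more limited.

- Multiresolution registration has been analyzed when both images are given [7].
- The joint method of [8] converges to a critical point.
- The closest Fourier result [9] treats integer translations of a signal in a random subspace. It compares values of a loss, does not guarantee that a minimizer can be found, and requires more than $\sqrt n$ samples per segment.
- The estimator of [10], for fully observed shifted copies, takes exponential time.
- Lifting handles unknown gains without motion [11], and the lower bound of [12] conditions on a given rigid trajectory.

In this paper, we answer the three questions of [1] together for evenly spread sources with random signs. The number of segments may grow with $n$, and each may have an arbitrary smooth deformation and gain. We determine the distortion penalty up to logarithms at fixed SNR, and attain it in polynomial time from Fourier samples.

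Our decoder follows the multiscale strategy of [2] and the local least-squares step of Lucas and Kanade [13], with one essential change. Registering a segment against the current reconstruction would pass the reconstruction error into the motion estimate at first order. That error could then grow each time the resolution doubles. We use the reconstruction only for the *spatial gradient*, and estimate the *temporal difference* from the raw samples of two segments. The reconstruction error then enters at second order. Instrumental variables and sample splitting are used in a similar way in statistics [14].

Section II gives the model and results, and Section III the decoder and proofs. Section IV works out two examples, and Section V concludes.

## II. Measurement Model and Main Results

### A. Applications: Deformations and Gains in MRI

Let $d\in\{2,3\}$, let $N$ be a power of two, and put $n=N^d$. The object $x$ and its image $\mathbf x\in\mathbb C^n$ are
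$$x=\sum_i w_ia_i\delta_{t_i},\qquad \mathbf x_z=\int\gamma(Nu-z)\,dx(u),\quad z\in\{0,\dots,N-1\}^d,\tag{2}$$
with $t_i\in[0,1)^d$, $a_i\in\mathbb C$ and $w_i=\pm1$. The voxel function $\gamma$ is real, smooth and supported in the open unit ball, with $\gamma(0)=1$. The sources are *on-grid* if $Nt_i\in\mathbb Z^d$ for all $i$. In that case $\mathbf x$ is the usual sparse vector of amplitudes.

Segment $b$ has parameter $\theta_b=(g_b,\phi_b)$ and provides
$$y_{bj}=f_b(\omega_{bj})+\mathbf n_{bj}\quad(1\le j\le L),\qquad f_b(\omega)=\int g_b(u)e^{-\mathrm i\omega\cdot\phi_b(u)}\,dx(u).\tag{3}$$
The noise is i.i.d. $\mathcal N_C(0,\sigma^2)$, and the total number of samples is $m=BL$.

With $g_b=1$, this is the non-rigid signal model of [15]. The gain $g_b$ represents a smooth change of intensity or phase, such as the coil sensitivity seen by moving tissue. As in [1], the first segment is the reference, so $\theta_1=(1,\mathrm{id})$. It is no longer than the others.

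### B. Assumptions

Fix an integer $s\ge2$ and a constant $K\ge10$, and let $0\le H\le K$.

*Parameters.* The class $\Theta$ consists of the $C^s$ pairs $g:U\to\mathbb C$, $\phi:U\to\mathbb R^d$ on $U=[-1,2]^d$ whose derivatives of orders $0,\dots,s-1$ are bounded by $K$, whose derivatives of order $s$ are bounded by $H$, and which satisfy
$$|g|\ge1/K,\qquad|\phi(u)-\phi(u')|\ge|u-u'|/K.$$
The deformations need not be near the identity or near each other. The case $s=2$, $H=0$ is that of affine motions and gains.

*Sources.* Let $\ell$ be a dyadic length and put $\mu=\sum_i|a_i|^2\delta_{t_i}$. The configuration $(t_i,a_i)$ is *$(k,\ell)$-spread* if each dyadic cube of side $\ell$ in $[0,1)^d$ contains at most $k\ell^d$ sources and has $\mu$-measure between $\ell^d/K$ and $K\ell^d$.

Within a cube, no separation or bound on dynamic range is required. For example, $k/2$ uniformly placed sources of equal magnitude and total energy one qualify with high probability if $k\ell^d\gg\log n$. The total energy is of order one, so the SNR is of order $\sigma^{-2}$.

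The signs $w_i$ are independent and uniform, as in the generic sparse model of [16]. The configuration and parameters are fixed before the signs are drawn.

*Designs.* A design is a possibly random choice of frequencies, independent of the signs and noise, with $\mathbb E|\omega_{bj}|^2\le KN^2$. Uniform sampling of the Nyquist cube is an example.

Throughout, $B\ge2$, $k,L,B\le n$, and $n$ is sufficiently large. Constants $c,C>0$ depend only on $d,s,K,\gamma$ and may change from line to line. The design and decoder may depend on $\sigma$ and on the numbers defining the classes.

### C. Main Results

Let $p=(HN)^{d/s}$, which acts as the number of non-rigid parameters per segment. Define
$$R(v)=\min\Big\{1,\ \frac{v(k+B)}m+\Big(\frac{vp}{L}\Big)^{2s/(2s+d)}\Big\},\qquad\Gamma=(\sigma^2+\log n)\log^2n.\tag{4}$$
We measure the joint error, with displacements in voxels, by
$$\mathcal E=\|\hat{\mathbf x}-\mathbf x\|_2^2+\max_b\sup_{[0,1)^d}\big(|\hat g_b-g_b|^2+N^2|\hat\phi_b-\phi_b|^2\big).$$

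*Theorem 1 (achievability):* Suppose that $\ell^{-d}\ge L$, or that $H=0$ and $\ell^{-d}\ge C\log n$. There are a design on a Cartesian frequency grid and a polynomial-time decoder such that, for every $(k,\ell)$-spread configuration and all $\theta_2,\dots,\theta_B\in\Theta$,
$$\mathbb E\|\hat{\mathbf x}-\mathbf x\|_2^2\le CR(\Gamma).$$
If $R(\Gamma)\le c$, then also $\mathcal E\le CR(\Gamma)$ with probability at least $1-n^{-2}$.

*Theorem 2 (converse):* Let $4^d\le\ell^{-d}\le k\le n/8^d$. For every design and decoder, each bound below holds for some $(k,\ell)$-spread configuration and some parameters in $\Theta$.

1. For every $\sigma>0$, $\ \mathbb E\|\hat{\mathbf x}-\mathbf x\|_2^2\ge c\min\{1,\sigma^2(k+B)/m\}$. Here the sources can be on-grid, with constant gains and no motion.
2. If $L\le\ell^{-d}$ and $\sigma^2\ge1/K$, then $\mathbb E\|\hat{\mathbf x}-\mathbf x\|_2^2\ge cR(\sigma^2)$.
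3. Under the conditions of part 2, even if the decoder is given $x$,
$$\mathbb E\,N^2\sup_{[0,1)^d}|\hat\phi_2-\phi_2|^2\ge c\min\big\{1,\ \sigma^2/L+(\sigma^2p/L)^{2s/(2s+d)}\big\}.$$

For $\sigma^2\ge1/K$ we have $R(\Gamma)\le C R(\sigma^2)\log^3n$, so the bounds match up to that factor. The term $\sigma^2k/m$ is unavoidable even with known parameters. The remaining terms are the penalty for joint estimation. They depend on the segment length, but not on the sparsity or the number of segments.

The bound of Theorem 1 does not vanish with the noise. For finite-dimensional parameters and sparse vectors, as in [1], this can be repaired.

*Theorem 3 (high SNR):* Let $H=0$, $\ell^{-d}\ge C\log n$ and $m\ge C\Gamma(k+B)$. Fix $A\ge1$, on which the constants may depend. There are a design and a polynomial-time decoder such that, for every on-grid $(k,\ell)$-spread configuration and all parameters in $\Theta$,
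$$\mathcal E\le C\sigma^2\,\frac{k+B}m\log^2n+n^{-A}$$
with probability at least $1-n^{-2}$.

The proofs are in Sections III-B, III-C and III-D.

## III. Decoder and Proofs of the Main Results

### A. Coarse-to-Fine Decoder

Since $\mathbb E\|\mathbf x\|_2^2\le C$, the zero estimate proves Theorem 1 when $R(\Gamma)>c$. We therefore assume $R(\Gamma)\le c$.

We use a small constant $\epsilon_0$, a small dyadic constant $h_0$ and a large constant $C_0$. They are chosen in that order, and the constant in $R(\Gamma)\le c$ is chosen last. The constants $c,C$ in Lemmas 4–6 do not depend on these choices.

*Windows and scales.* Define $h_*$ by $h_*^{2s+d}=\Gamma/(LH^2N^2)$, with $h_*=\infty$ if $H=0$. Let $h$ be the largest dyadic length not exceeding $\min\{h_0,h_*\}$. Put
$$\kappa=HNh^s,\qquad\delta=\kappa+\sqrt{\Gamma/(Lh^d)},\qquad\eta=\sqrt{\Gamma k/m}.$$
Since $(HNh_*^s)^2=\Gamma/(Lh_*^d)=(\Gamma p/L)^{2s/(2s+d)}$ when $H>0$, we have in all cases
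$$\delta^2+\eta^2\le CR(\Gamma).\tag{5}$$
Thus $\delta$ and $\eta$ may be assumed as small as needed.

Let $M$ be the least power of two with $M^d\ge C_0\log n$, and put $\ell_0=h/M$. Then $\ell_0\ge\ell$. Under the first hypothesis of Theorem 1 this follows from $h^d\ge\Gamma/L\ge M^d\ell^d$, and under the second from $h=h_0$. Also $\ell^{-d}\le k\le n$, because each cube contains a source. A *scale* is a power of two $\lambda$ between $\lambda_0=1/\ell_0$ and $N$.

A *window* is a dyadic cube $Q\subset[0,1)^d$ of side $h$. The decoder treats each window separately, using the same samples. Fix $Q$, with center $u_Q$, and let $Q^+$ be the concentric cube of side $2h$. At scale $\lambda$, let $Z$ be the set of integer points within distance $1$ of $\lambda Q$.

*Candidates.* Let $\mathcal P$ be the real vector space of polynomial maps $\mathbb R^d\to\mathbb C\times\mathbb R^d$ of degree less than $s$. Its basis consists of monomials in $(u-u_Q)/h$. For a map $e=(e_0,e')$, write $|e|=|e_0|+|e'|$ and
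$$\|e\|_\infty=\sup_{Q^+}|e|,\qquad\|e\|_{(\lambda)}=\sup_{Q^+}\big(|e_0|+\lambda|e'|\big).$$
Equivalence of norms gives the Markov inequality $|D^jq|\le Ch^{-j}\|q\|_\infty$ on $Q^+$ for $q\in\mathcal P$. The Taylor polynomial $\theta_b^Q\in\mathcal P$ of $\theta_b$ at $u_Q$ satisfies $\|\theta_b-\theta_b^Q\|_{(\lambda)}\le C\kappa$.

A candidate $\vartheta=(r,\psi)\in\mathcal P$ is *regular* if, on $Q^+$,
$$|r|,\,|\psi|,\,|D\psi|\le3K,\qquad|r|\ge\frac1{4K},\qquad|\psi(u)-\psi(u')|\ge\frac{|u-u'|}{4K}.$$

Let $\mathcal N$ be the set of candidates whose derivatives at $u_Q$, including order zero, have real coordinates in $n^{-2}\mathbb Z$ and norm at most $2K$. We also require $|r(u_Q)|$ and the least singular value of $D\psi(u_Q)$ to be at least $1/(2K)$. Then $|\mathcal N|\le n^C$, and all members are regular for small $h_0$. Each $\theta_b$ is within $C(\kappa+1/n)\le C\delta$ of $\mathcal N$ in $\|\cdot\|_{(\lambda_0)}$.

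*Warped images.* Fix a smooth $\chi$ equal to $1$ on $|\xi|\le1$ and to $0$ on $|\xi|\ge2$. We use three kernels $\zeta$: the scalar $\gamma$, the vector $\beta(\xi)=\chi(\xi)(1,\xi)$, and the matrix $\dot\beta=[\beta,\ D\beta]$.

For regular $\vartheta$ and $z\in Z$, define
$$F_z(\psi(u))=\zeta(\lambda u-z)/r(u)\quad(u\in Q^+),$$
and set $F_z=0$ elsewhere. By the Markov inequality and the inverse function theorem, $F_z$ is smooth and
$$|D^jF_z|\le C\lambda^j\qquad(j\le8).\tag{6}$$
The supports have diameter at most $C/\lambda$, have bounded overlap, and lie in $|v|\le3K$. Define arrays indexed by $Z$:
$$\mathbf c_b[\zeta,\vartheta]_z=\int g_b\,F_z(\phi_b)\,dx,\qquad\mathbf c[\zeta]_z=\int\zeta(\lambda u-z)\,dx(u).$$
The first is the image of segment $b$ at scale $\lambda$, corrected by $\vartheta$. The second equals $\mathbf c_1[\zeta,\theta_1]$. Finally, define the real-linear map
$$(Jq)_z=\mathbf c[\dot\beta]_z\,q(z/\lambda),\qquad q\in\mathcal P.$$

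*Sampling.* On $\Omega=\frac{\pi}{4K}\mathbb Z^d$, let $\rho_\lambda$ be the probability distribution proportional to $(1+|\omega|^2/\lambda^2)^{-3}$. Its normalizing factor is of order $\lambda^{-d}$. By Riemann sums, $\mathbb E|\omega|^2/\lambda^2$ tends to $1$ for $d=2$ and to $3$ for $d=3$. Hence the design constraint holds.

Write $\check F(\omega)=(8K)^{-d}\int F(v)e^{\mathrm i\omega\cdot v}dv$. A sample $(\omega,y)$ with $\omega\sim\rho_\lambda$ yields the array
$$Y_z=y\,\check F_z(\omega)/\rho_\lambda(\omega).\tag{7}$$

Half of each segment forms its first batch. The rest is divided evenly among the $O(\log n)$ later steps. Each step uses a fresh batch, with frequencies drawn independently from $\rho_\lambda$ at that step's scale. The sequence of scales is fixed, so the design is non-adaptive.

Each batch is split into $\lceil C\log n\rceil$ equal blocks. We estimate $\operatorname{Re}\langle\alpha,\mathbf c_b[\zeta,\vartheta]\rangle$ by the median of the block averages of $\operatorname{Re}\langle\alpha,Y\rangle$; see [17]. To estimate an average over $b$, we first average corresponding blocks of all segments.

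The *pooled image* $\hat{\mathbf c}[\zeta]$ is formed by estimating each real coordinate of $B^{-1}\sum_b\mathbf c_b[\zeta,\vartheta_b]$. Estimates of magnitude at most $C\sqrt{\Gamma/m}$, the bound of Lemma 5, are set to zero.

*The decoder.* Keep $\vartheta_1=\theta_1$ throughout.

1. **Search.** At scale $\lambda_0$, estimate all coordinates of $\mathbf c[\beta]$ and of $\mathbf c_b[\beta,\vartheta]$, $\vartheta\in\mathcal N$. For $b\ge2$, choose $\vartheta_b$ to minimize the $\ell_2$ distance between the two estimates.
2. **Pool.** Compute $\hat{\mathbf c}[\dot\beta]$. Substitute it for $\mathbf c[\dot\beta]$ in $J$ to obtain $\hat J$, with real least-squares inverse $\hat J^+$.
3. **Align.** For $b\ge2$, estimate the coordinates of $\hat J^+\mathbf c_b[\beta,\vartheta_b]$ from segment $b$ and those of $\hat J^+\mathbf c[\beta]$ from segment 1. Let $\hat q_b$ be the first estimate minus the second. Replace $\vartheta_b$ by $\vartheta_b+\Lambda_{\vartheta_b}^{-1}\hat q_b$, where
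$$\Lambda_\vartheta(e_0,e')=\big(e_0/r(u_Q),\ \lambda D\psi(u_Q)^{-1}e'\big).$$
4. **Repeat.** Run Steps 2 and 3 at $\lambda=\lambda_0,2\lambda_0,\dots,N$, and then $\lceil\log_2n\rceil$ more times at $\lambda=N$.
5. **Output.** Set $\hat\theta_b=\vartheta_b$ on $Q$, and $\hat{\mathbf x}_z=\hat{\mathbf c}[\gamma]_z$ for $z/N\in Q$.

We count arithmetic operations and evaluations of fixed functions. With probability $1-O(n^{-5})$ all frequencies have norm at most $n^4$. After the substitution $v=\psi(u)$, Riemann sums then compute (7) to any inverse-polynomial accuracy in polynomial time. Such errors are absorbed in the bounds below, so we omit them. The decoder outputs zero if an operation is undefined or its polynomial time limit is exceeded.

### B. Proof of Theorem 1

The first lemma collects what the random signs provide.

*Lemma 4:* With probability at least $1-n^{-3}$, the following hold for all windows, scales and segments.

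*Property 1:* $|f_b(\omega)|^2\le C(1+|\omega|^2/N^2)\log n$ for all $\omega\in\Omega$.

*Property 2:* For all functions $G_z$ supported in $|\xi-z|\le3$ with $\|G_z\|_{C^2}\le1$,
$$\sum_{z\in Z}\Big|\int G_z(\lambda u)\,dx(u)\Big|^2\le Ch^d.$$

*Property 3:* $\|Jq\|_2\ge ch^{d/2}\|q\|_\infty$ for all $q\in\mathcal P$.

*Property 4:* At scale $\lambda_0$, if $\vartheta\in\mathcal N$ and $\|\vartheta-\theta_b\|_{(\lambda_0)}>\epsilon_0$, then
$$\|\mathbf c_b[\beta,\vartheta]-\mathbf c[\beta]\|_2\ge c\epsilon_0h^{d/2}.$$

*Proof:* Hoeffding's inequality gives $\mathbb P(|f_b(\omega)|^2>Ct)\le4e^{-t}$. Take $t=10\log n+|\omega|^2/N^2$ and use $\sum_\omega e^{-|\omega|^2/N^2}\le Cn$. This proves Property 1.

The other properties use two facts. First, for a fixed real matrix $V$ and a vector $w$ of independent uniform signs, [18, Theorem 2.1] gives
$$\mathbb P\big(\big|\|Vw\|_2-\|V\|_{\rm HS}\big|>t\big)\le2\exp(-ct^2/\|V\|^2).$$
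Let $E_z$ be fixed Hilbert-space-valued functions, bounded by $C$. Suppose their supports have bounded overlap and $\mu$-measure at most $C\ell_0^d$ each. Any set of diameter $C/\lambda$ has such measure. By Cauchy–Schwarz, the map $w\mapsto(\int E_z\,dx)_z$ has squared operator norm at most $C\ell_0^d$. Since $\ell_0^d\log n\le h^d/C_0$, we obtain
$$\Big|\Big(\sum_z\Big|\int E_z\,dx\Big|^2\Big)^{1/2}-\Big(\int\sum_z|E_z|^2d\mu\Big)^{1/2}\Big|\le\frac{Ch^{d/2}}{\sqrt{C_0}}\tag{8}$$
with any prescribed inverse-polynomial failure probability. We use (8) only polynomially many times.

Second, every $q\in\mathcal P$ satisfies
$$\mu\{t\in Q:|q(t)|\ge c\|q\|_\infty\}\ge ch^d.\tag{9}$$
Indeed, $\sup_Q|q|\ge c\|q\|_\infty$ by equivalence of norms. By the Markov inequality, $|q|$ is at least half this supremum on a dyadic subcube of side $ch\ge\ell_0$.

For Property 2, expand $G_z(z+\cdot)$ in a Fourier series on $[-4,4]^d$. Its coefficients satisfy $\sum_\nu(1+|\nu|^2)^2|\hat G_z(\nu)|^2\le C$. Hence $|\int G_z(\lambda u)dx|\le C|\int E_z\,dx|$, where
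$$E_z(u)=\mathbb 1\{|\lambda u-z|\le3\}\,\Big((1+|\nu|^2)^{-1}e^{\mathrm i\pi\nu\cdot(\lambda u-z)/4}\Big)_{\nu\in\mathbb Z^d}.$$
This function does not depend on $G_z$, and it is bounded in $\ell_2$ because $d\le3$. Apply (8) and $\mu(Q^+)\le Ch^d$.

For Property 3, let $I(q)=\int\sum_z|\dot\beta(\lambda t-z)q(z/\lambda)|^2d\mu(t)$, which is at most $Ch^d\|q\|_\infty^2$. Apply (8) to the basis polynomials and their pairwise sums. Polarization gives
$$\big|\|Jq\|_2^2-I(q)\big|\le Ch^d\|q\|_\infty^2/\sqrt{C_0}\qquad(q\in\mathcal P).$$
For $|\xi|\le1$ we have $\dot\beta(\xi)(q_0,q')=(q_0,\,q_0\xi+q')$, whose norm is at least $|q|/3$. Keep only the integer point nearest to $\lambda t$. The Markov inequality and (9) give
$$I(q)\ge c\int_Q\big(|q(t)|-C\|q\|_\infty/M\big)_+^2\,d\mu\ge ch^d\|q\|_\infty^2.$$
Property 3 follows for large $C_0$.

For Property 4, put $E_z(t)=g_b(t)F_z(\phi_b(t))-\beta(\lambda t-z)$. These functions qualify for (8) because $\phi_b$ is bi-Lipschitz. Let $t\in Q$, and let $z$ be nearest to $\lambda t$. We claim that
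$$|E_z(t)|\ge c\min\big\{1,\ |g_b(t)-r(t)|+\lambda|\phi_b(t)-\psi(t)|\big\}.$$

We may assume $e=|E_z(t)|\le1/20$. Put $\xi=\lambda t-z$, so $|\xi|\le\sqrt3/2$. Since $|\beta(\xi)|\ge1$, we have $F_z(\phi_b(t))\ne0$. Thus $\phi_b(t)=\psi(t')$ for some $t'\in Q^+$. With $\xi'=\lambda t'-z$ and $a=\chi(\xi')g_b(t)/r(t')$,
$$E_z(t)=(a-1,\ a\xi'-\xi).$$
It follows that $|\xi'-\xi|\le2e/0.95$, so $|\xi'|<1$ and $\chi(\xi')=1$. Therefore $|g_b(t)-r(t')|\le Ce$ and $|t-t'|\le3e/\lambda$. The derivative bounds on $r$ and $\psi$ prove the claim.

Apply (9) to $\theta_b^Q-\vartheta$, with its second component multiplied by $\lambda$. Since the Taylor error $C\kappa$ is much smaller than $\epsilon_0$, the claim gives $\int\sum_z|E_z|^2d\mu\ge c\epsilon_0^2h^d$. Now use (8) with $C_0$ large. ∎

We now fix signs with these properties. The next lemma shows that even a short segment estimates any single linear functional of its warped image.

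*Lemma 5:* Let regular candidates and an array $\alpha$ be chosen before a batch is read. With any prescribed inverse-polynomial failure probability, the estimate of $\operatorname{Re}\langle\alpha,\mathbf c_b[\zeta,\vartheta_b]\rangle$ has error at most $C\|\alpha\|_2\sqrt{\Gamma/L}$. For the first batch, this bound is smaller by a factor $\sqrt{\log n}$. The estimate of the average over $b$ has error at most $C\|\alpha\|_2\sqrt{\Gamma/m}$.

*Proof:* Fourier inversion on $[-4K,4K]^d$ gives
$$\mathbb EY_z=\sum_\omega f_b(\omega)\check F_z(\omega)=\mathbf c_b[\zeta,\vartheta_b]_z.$$
Let $G=\sum_z\langle\alpha_z,F_z\rangle$. Parseval's identity, (6) and bounded overlap give
$$\sum_\omega\Big(1+\frac{|\omega|^2}{\lambda^2}\Big)\frac{|\check G(\omega)|^2}{\rho_\lambda(\omega)}\le C\lambda^d\sum_{j\le4}\lambda^{-2j}\|D^jG\|_{L^2}^2\le C\|\alpha\|_2^2.\tag{10}$$
By Property 1, $\mathbb E|\langle\alpha,Y\rangle|^2\le C(\sigma^2+\log n)\|\alpha\|_2^2$. Each block has at least $cL/\log^2n$ samples per segment, or $cL/\log n$ in the first batch.

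If a block average has mean absolute error at most $v$, its error exceeds $4v$ with probability at most $1/4$. By Hoeffding's inequality, the median of $C\log n$ independent block averages has error at most $4v$ with the stated probability. ∎

*Lemma 6:* Suppose $\kappa\le\epsilon\le\epsilon_0$, $\vartheta\in\mathcal P$ and $\|\vartheta-\theta_b\|_{(\lambda)}\le\epsilon$. Then $\vartheta$ is regular, and $\mathbf c_b[\zeta,\vartheta]$ is supported on
$$S=\{z\in Z:|\lambda t_i-z|\le3\text{ for some }i\},\qquad|S|\le Ckh^d.$$
Moreover, $q_b=\Lambda_\vartheta(\theta_b^Q-\vartheta)$ satisfies $\|q_b\|_\infty\le C\epsilon$, and
$$\|\mathbf c_b[\zeta,\vartheta]-\mathbf c[\zeta]\|_2\le Ch^{d/2}\epsilon,\tag{11}$$
$$\|\mathbf c_b[\beta,\vartheta]-\mathbf c[\beta]-Jq_b\|_2\le Ch^{d/2}\big(\epsilon(\epsilon+h+1/M)+\kappa\big).\tag{12}$$

*Proof:* Use the variable $\xi=\lambda u$. Let
$$X(\xi)=(\tilde r,\Psi)=\big(r(\xi/\lambda),\ \lambda\psi(\xi/\lambda)\big),$$
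and let $X+e$ be the same rescaling of $\theta_b$. Write $e=e^{\rm pol}+e^{\rm rem}$, corresponding to $\theta_b^Q-\vartheta$ and $\theta_b-\theta_b^Q$. Since $\lambda h\ge M$, the Markov inequality and Taylor's theorem give, on $\lambda Q^+$,
$$|D^je^{\rm pol}|\le C\epsilon M^{-j},\qquad|D^je^{\rm rem}|\le C\kappa M^{-j}\qquad(j\le2).$$
In particular $|D\psi-D\phi_b|\le C\epsilon$ on the convex set $Q^+$. This proves regularity and the bound on $q_b$.

If $F_z(\phi_b(u))\ne0$, then $\phi_b(u)=\psi(u')$ with $|\lambda u'-z|\le2$. The lower Lipschitz bound gives $\lambda|u-u'|\le K\epsilon\le1$. So all the integrands vanish outside the ball $|\xi-z|\le3$, which lies inside $\lambda Q^+$. This proves the support claim, since $Q^+$ contains at most $Ckh^d$ sources.

Let $\mathcal G(a,v)=aF_z(v/\lambda)$. Its derivatives through order four are bounded for $|a|\le3K$. The integrands of $\mathbf c_b$ and $\mathbf c$ are $\mathcal G(X+e)$ and $\mathcal G(X)$. The first two derivatives of $X$ are bounded, so Taylor's formula with integral remainder gives
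$$\|\mathcal G(X+e)-\mathcal G(X)\|_{C^2}\le C\epsilon,$$
$$\|\mathcal G(X+e)-\mathcal G(X)-D\mathcal G(X)e\|_{C^2}\le C\epsilon^2.$$
The first bound and Property 2 prove (11).

For $\zeta=\beta$, differentiating $\mathcal G(X(\xi))=\beta(\xi-z)$ shows that
$$D\mathcal G(X)e=\beta\,\frac{e_0}{\tilde r}+\Big(D\beta-\beta\,\frac{D\tilde r}{\tilde r}\Big)(D\Psi)^{-1}e',$$
with $\beta$ and $D\beta$ evaluated at $\xi-z$. We use three estimates:

- All derivatives of positive order of $\tilde r$ and $D\Psi$ are $O(1/M)$, by the Markov inequality.
- The values of $\tilde r$ and $D\Psi$ are within $C(h+\epsilon)$ of $r(u_Q)$ and $D\psi(u_Q)$, by comparison with $\theta_b$.
- On the ball, $\|e-e^{\rm pol}(z)\|_{C^2}\le C(\epsilon/M+\kappa)$.

Thus $D\mathcal G(X)e$ differs from $\dot\beta(\xi-z)q_b(z/\lambda)$ by at most $C(\epsilon(\epsilon+h+1/M)+\kappa)$ in $C^2$. Property 2 proves (12). ∎

We now follow the decoder. It makes polynomially many estimates, each from a batch independent of its earlier decisions. By a union bound up to the first failure, the bounds of Lemma 5 hold throughout the following induction with probability at least $1-n^{-3}$.

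*Search.* At scale $\lambda_0$ we have $|Z|\le CC_0\log n$. Each array is therefore estimated with $\ell_2$ error at most $C\sqrt{C_0\Gamma/L}\le C\sqrt{C_0}\,\delta h^{d/2}$. By (11), some member of $\mathcal N$ has true discrepancy at most $C\delta h^{d/2}$. The selected member thus has true discrepancy at most $C\sqrt{C_0}\,\delta h^{d/2}$. For small $\delta$, Property 4 gives $\|\vartheta_b-\theta_b\|_{(\lambda_0)}\le\epsilon_0$.

*One round.* Suppose $\|\vartheta_b-\theta_b\|_{(\lambda)}\le\epsilon$ for all $b$, where $\kappa\le\epsilon\le\epsilon_0$. Thresholding removes every coordinate outside $S$, and leaves an error of at most $C\sqrt{\Gamma/m}$ in each coordinate inside $S$. With (11), this gives
$$\|\hat{\mathbf c}[\zeta]-\mathbf c[\zeta]\|_2\le Ch^{d/2}(\epsilon+\eta).\tag{13}$$
Hence $\|\hat J-J\|\le Ch^{d/2}(\epsilon+\eta)$. By Property 3, $\hat J$ is injective and $\|\hat J^+\|\le Ch^{-d/2}$.

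Each of the boundedly many coordinates estimated in Step 3 has the form $\operatorname{Re}\langle\alpha,\cdot\rangle$ with $\|\alpha\|_2\le Ch^{-d/2}$. Lemma 5 therefore yields
$$\hat q_b-q_b=\hat J^+\Big[\big(\mathbf c_b[\beta,\vartheta_b]-\mathbf c[\beta]-Jq_b\big)+(J-\hat J)q_b\Big]+O(\delta).$$
The error of the pooled image appears here only multiplied by $q_b$.

The updated candidate is $\theta_b^Q+\Lambda_{\vartheta_b}^{-1}(\hat q_b-q_b)$. By (12), its error in $\|\cdot\|_{(\lambda)}$ is at most
$$C\epsilon(\epsilon+h+1/M+\eta)+C_1\delta\ \le\ \epsilon/4+C_1\delta\tag{14}$$
for a constant $C_1\ge1$, once $\epsilon_0$, $h_0$ and $\eta$ are small.

*Conclusion.* We may assume $C_1\delta\le\epsilon_0/4$. Then (14) reduces an error bound of $\epsilon_0$ to $\epsilon_0/2$, while doubling $\lambda$ at most doubles the error. The induction therefore reaches $\lambda=N$.

The remaining rounds reduce the error to $2C_1\delta$. Apply (13) with $\zeta=\gamma$ and sum the squares over the $h^{-d}$ windows. By (5),
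$$\mathcal E\le C(\delta^2+\eta^2)\le CR(\Gamma)$$
with probability at least $1-n^{-2}$.

Finally, $\|\mathbf x\|_2^2\le Cn$ for all signs. Project $\hat{\mathbf x}$ onto this ball. The failure event then adds at most $C/n\le CR(\Gamma)$ to the expected distortion. ∎

### C. Proof of Theorem 2

We reveal the signs to the decoder and use Assouad's lemma with Pinsker's inequality [19], in the following form. Let instances be indexed by $\tau\in\{0,1\}^I$. Suppose the target has disjoint blocks, where block $i$ depends only on $\tau_i$ and changes by squared distance at least $\Delta$ when $\tau_i$ flips. If neighboring instances have Kullback–Leibler divergence at most $1/2$, then the worst-case squared risk is at least $|I|\Delta/16$.

For the joint law of signs, frequencies and samples, the divergence is
$$\sigma^{-2}\sum_{b,j}\mathbb E\big|f_b^\tau(\omega_{bj})-f_b^{\tau'}(\omega_{bj})\big|^2.\tag{15}$$
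Cross terms between different sources vanish in this expectation.

Let $\ell_1$ be the smallest dyadic length with $k_1=\ell_1^{-d}\le k$. Then $k_1>k/2^d$ and $8/N\le\ell_1\le\ell$. The dyadic cubes of side $\ell_1$ have centers $z_i/N$ with $z_i\in\mathbb Z^d$. Put one source within $2/N$ of each center, with $\sqrt{k_1}\,a_i\in[1,2]$. Every such configuration is $(k,\ell)$-spread, and
$$\mathbf x_{z_i}=w_ia_i\gamma(Nt_i-z_i).$$

*Part 1.* Place the sources at the centers. First take $\theta_b=\theta_1$ and $a_i=(1+\epsilon\tau_i)/\sqrt{k_1}$, with $\epsilon\le1$. The divergence is $m\epsilon^2/(k_1\sigma^2)$ and $\Delta=\epsilon^2/k_1$. This gives the bound $c\min\{1,\sigma^2k/m\}$.

Next use one bit $\tau$, with $a_i=(1+\epsilon\tau)/\sqrt{k_1}$ and $g_b=1/(1+\epsilon\tau)$ for $b\ge2$. Only the first segment depends on $\tau$, so the divergence is $L\epsilon^2/\sigma^2$, while $\Delta=\epsilon^2$. This gives $c\min\{1,\sigma^2/L\}$, and $1/L=B/m$.

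*Part 2.* It remains to obtain the last term of $R(\sigma^2)$. Define now $h_*^{2s+d}=\sigma^2/(LH^2N^2)$. The term equals $\sigma^2/(Lh_*^d)$, so part 1 covers the case $h_*>1$. Otherwise, let $h$ be the larger of $4\ell_1$ and the largest dyadic length not exceeding $h_*$. Put
$$\epsilon=c\min\big\{1,\ HNh^s,\ \sigma(Lh^d)^{-1/2}\big\}.$$
Then $\epsilon^2\ge c\min\{1,(\sigma^2p/L)^{2s/(2s+d)}\}$. If $h\le h_*$, this follows from $h>h_*/2$. If $h=4\ell_1>h_*$, it follows from
$$HNh^s\ge\sigma(Lh^d)^{-1/2}\ge c,$$
which uses $L\ell_1^d\le1$ and $\sigma^2\ge1/K$.

Let $0\le\varphi\le1$ be smooth, supported in $(-1/2,1/2)^d$, and equal to one on $[-1/4,1/4]^d$. With one bit for each dyadic cube $Q$ of side $h$, set
$$\phi_\tau(u)=u-\frac\epsilon N\sum_Q\tau_Q\,\varphi\Big(\frac{u-u_Q}h\Big)\mathbf e_1.$$
The perturbation has derivatives of orders $1,\dots,s$ bounded by $C\epsilon/(Nh^s)\le\min\{H,1/2\}$. Thus $(1,\phi_\tau)\in\Theta$, and $\phi_\tau$ maps each $Q$ bijectively onto itself.

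Choose $\xi_0$ with $\partial_1\gamma(\xi_0)\ne0$, and let $t_i^0=(z_i+\xi_0)/N$. Take
$$a_i=k_1^{-1/2},\qquad t_i=\phi_\tau^{-1}(t_i^0),\qquad\theta_b=(1,\phi_\tau)\quad(b\ge2).$$
Segments $2,\dots,B$ do not depend on $\tau$. Flipping $\tau_Q$ moves sources of total energy $h^d$ by at most $\epsilon/N$. By the design constraint, (15) is at most $KLh^d\epsilon^2/\sigma^2\le1/2$.

The central subcube of $Q$ of side $h/2$ contains $k_1(h/2)^d$ sources. They move by exactly $\epsilon\mathbf e_1/N$, and each changes its voxel by at least $c\epsilon/\sqrt{k_1}$. Hence $\Delta\ge c\epsilon^2h^d$, and the risk is at least $c\epsilon^2$.

*Part 3.* Keep the sources at $t_i^0$ and let only $\phi_2=\phi_\tau$ vary. Use the loss $N^2\int_{[0,1)^d}|\hat\phi_2-\phi_2|^2$, with the cubes $Q$ as blocks. The bounds on the divergence and on $\Delta$ are unchanged. A single translation by $c\min\{1,\sigma/\sqrt L\}/N$ gives the term $\sigma^2/L$, which also covers $h_*>1$. ∎

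### D. Proof of Theorem 3

Here $\kappa=0$, $h=h_0$ and $\theta_b\in\mathcal P$. Run the decoder of Theorem 1 on half of each segment. The other half supplies $\lceil A\log_2n\rceil$ further rounds at scale $N$. Each consists of Steps 2, 3 and 5, with the predicted signal subtracted from the samples in Steps 3 and 5. Write $\rho=\rho_N$, and let $C_2$ be the constant in (11).

Suppose a round starts with $\|\vartheta_b-\theta_b\|_{(N)}\le\epsilon$ in all windows and $\|\hat{\mathbf x}-\mathbf x\|_2\le2C_2\epsilon$. Initially this holds with $\epsilon=C(\delta+\eta)$. Define the predicted object
$$x_b'=\sum_z\hat{\mathbf x}_z\,\hat g_b(z/N)\,\delta_{\hat\phi_b(z/N)},$$
with Fourier transform $f_b'$. Replace (7) by
$$Y_z'=\big(y-f_b'(\omega)\big)\check F_z(\omega)/\rho(\omega)+\int F_z\,dx_b',$$
which has the same mean.

*The residual.* We claim that $\Delta_b=f_b-f_b'$ satisfies
$$\sum_\omega\rho(\omega)|\Delta_b(\omega)|^2\le C\epsilon^2.\tag{16}$$
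Take a finitely supported sequence $a(\omega)$ with $\sum\rho|a|^2=1$, and put $G(v)=\sum\rho(\omega)a(\omega)e^{-\mathrm i\omega\cdot v}$. Parseval's identity on $[-4K,4K]^d$ gives
$$N^d\sum_{j\le3}N^{-2j}\|D^jG\|_{L^2}^2\le C.$$
Let $m_z$ be the supremum of $|G|+|DG|/N$ on the ball of radius $1/N$ about $\phi_b(z/N)$. These balls have bounded overlap. The embedding $W^{3,2}\subset C^1$, valid for $d\le3$, gives $\sum_zm_z^2\le C$. Since the sources are on-grid,
$$\Big|\sum_\omega\rho\,a\,\Delta_b\Big|\le C\sum_z\big(|\hat{\mathbf x}_z-\mathbf x_z|+\epsilon|\mathbf x_z|\big)m_z\le C\epsilon.$$
Duality proves (16).

*Alignment.* Let $\alpha$ and $\alpha^0$ represent the same coordinate of $\hat J^+$ and $J^+$. Since $J^+=(J^TJ)^{-1}J^T$, Properties 2 and 3 and (13) give
$$\|\alpha-\alpha^0\|_2\le C(\epsilon+\eta),\qquad\alpha^0=Jq\ \text{ with }\|q\|_\infty\le C.$$

Let $F_z^0$ be the test functions of the exact candidate $\theta_b$. Every candidate on the line segment from $\theta_b$ to $\vartheta_b$ is regular, and the rescaled difference has all derivatives $O(\epsilon)$. Differentiating the definition of $F_z$ along this segment gives $|D^j(F_z-F_z^0)|\le C\epsilon N^j$ for $j\le4$.

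Put $G=\sum_z\langle\alpha_z,F_z\rangle$ and $G^0=\sum_z\langle\alpha_z^0,F_z^0\rangle$. The calculation in (10) yields
$$\sum_\omega|\check G-\check G^0|^2/\rho\le C(\epsilon+\eta)^2.\tag{17}$$

By (6) and integration by parts, the test functions of every regular candidate satisfy
$$|\check F_z(\omega)|\le C\rho(\omega)/(1+|\omega|^2/N^2).\tag{18}$$
For a fixed basis polynomial $q$, the quantity $\sum_z\langle(Jq)_z,\check F_z^0(\omega)\rangle$ is linear in the signs. The coefficient of $w_i$ is at most $C|a_i|$ times the right side of (18). The proof of Property 1 therefore applies. By linearity in $q$, outside an event of probability $n^{-3}$ we have
$$|\check G^0(\omega)|\le C\rho(\omega)\sqrt{\log n}\tag{19}$$
for all frequencies, segments and windows. This event does not depend on the round.

The random part of $\langle\alpha,Y'\rangle$ is
$$\mathbf n\,\check G/\rho+\Delta_b\check G^0/\rho+\Delta_b(\check G-\check G^0)/\rho.$$
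The first term has variance at most $C\sigma^2$ by (10). The second has variance at most $C\epsilon^2\log n$ by (16) and (19). The third has mean absolute value at most $C\epsilon(\epsilon+\eta)$ by (16), (17) and Cauchy–Schwarz.

Put $\sigma_*=\sigma\sqrt{(k+B)/m}\,\log n$, and note that $\log^3n/L\le\delta^2$. A block average has mean absolute error at most $C\epsilon(\epsilon+\eta+\delta)+C\sigma_*$. By the median argument of Lemma 5, a bound of this form replaces $C_1\delta$ in (14). The new parameter error is therefore at most $\epsilon/3+C\sigma_*$.

*The image.* By (16) and (18), each coordinate of $Y'$ has variance at most $C(\epsilon^2+\sigma^2)$. In Step 5 we accordingly threshold at $C(\epsilon+\sigma)\log n/\sqrt m$. As in (13), the new image error is at most
$$C_2(\epsilon/3+C\sigma_*)+C\eta\epsilon+C\sigma_*.$$

Both hypotheses of the round now hold with $\epsilon$ replaced by $\epsilon/2+C_3\sigma_*$. This sequence of bounds is deterministic, so the thresholds are known. It stays small because $\sigma_*\le\delta+\eta$. After the last round, $\epsilon\le n^{-A}+2C_3\sigma_*$, and $\mathcal E\le C\epsilon^2$ gives the theorem. ∎

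## IV. Examples

We illustrate the bounds for evenly spread random-sign sources, at fixed SNR and a fixed small target distortion. These are asymptotic consequences of the theorems, not simulations.

*Rigid motion.* The experiment in [1] has two segments related by a rotation and a translation. It reconstructs each separately and then registers the results. Theorem 1 with $s=2$ and $H=0$ allows order $k$ segments of $O(\log^3n)$ samples each, with an arbitrary rotation in every segment. The total is $O(k\log^3n)$. By the first construction in Section III-C, reconstructing every segment separately to the target distortion would take order $k^2$ samples.

*Non-rigid motion.* Take $s=4$, $H=1$, $k=n^{3/4}$ and $B=n^{1/2}$. Segments of length $O(n^{1/4}\log^3n)$ suffice, for a total of $O(n^{3/4}\log^3n)$ samples. Separate reconstruction would take order $n^{5/4}$. By Theorem 2, segments of length $o(n^{1/4})$ fail however many are acquired.

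## V. Conclusions

For evenly spread point sources with random signs, we determined the distortion of joint estimation from Fourier samples, at fixed SNR and up to logarithms. The total number of samples must cover the sparsity, and each segment must cover its own $n^{1/s}$ effective parameters. Up to logarithms, a polynomial-time decoder needs nothing more.

Several restrictions remain. The results do not cover worst-case signs or wavelet-sparse images. The design draws individual frequencies independently and has a polynomial tail beyond the Nyquist band, so it does not cover line readouts or coils sharing one sampling pattern. The constants are not optimized. The optimal high-SNR rate for $H>0$ is also left open.
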